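\documentclass{elsart}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BOne}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\mn}{\mathrm{min}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the formula for the best approximations of Lov\'asz extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Marichal and Mathonet \cite{MarMat08} found a closed form for the Lov\'asz extension of degree at most $k$ that is closest to a given Lov\'asz
extension in $L^2([0,1]^n)$, with Lebesgue measure. We give a short and self-contained proof of their formula, for all $n$ and all
$k\in\{0,\ldots,n\}$. It rests on one observation: if $|U|\leqslant k$, then the inner product of $\min_{i\in S}x_i$ and $\min_{i\in U}x_i$,
multiplied by $\binom{k+|S|+1}{k+1}$, has degree at most $k$ as a function of the set $S$. The formula is then the classical rule that recovers
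such a function from its values on the sets of at most $k$ elements. The same argument shows that these approximations, and the interaction index
they induce, also arise from a weighted least squares problem on $\{0,1\}^n$.
\end{abstract}

\begin{keyword}
Lov\'asz extension \sep pseudo-Boolean function \sep least squares approximation \sep M\"obius transform \sep interaction index.
\end{keyword}
\end{frontmatter}

\section{Introduction and problem setting}

Cooperative games and capacities on $N:=\{1,\ldots,n\}$ are both instances of set functions $v:2^N\to\R$. Writing $\BOne_S$ for the indicator
vector of $S\subseteq N$, we may regard any set function $v$ as the pseudo-Boolean function $f:\{0,1\}^n\to\R$ with $f(\BOne_S)=v(S)$. Exactly one
multilinear polynomial represents $f$ (see \cite{HamRud68}), namely
\begin{equation}\label{eq:mobius}
f(\bx)=\sum_{S\subseteq N}a(S)\prod_{i\in S}x_i,\qquad\mbox{where}\quad a(S)=\sum_{R\subseteq S}(-1)^{|S|-|R|}\,v(R).
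\end{equation}
One calls $a$ the {\em M\"obius transform}\/ of $v$. By the {\em degree}\/ of $v$, or of $f$, we mean the degree of this polynomial.

Replacing each product in (\ref{eq:mobius}) with a minimum produces the {\em Lov\'asz extension}\/ of $f$ (see \cite{GraMarRou00,Lov83}), that is,
the min-polynomial
\begin{equation}\label{eq:lovasz}
\hat f(\bx)=\sum_{S\subseteq N}a(S)\,\min_{i\in S}x_i\qquad(\bx\in[0,1]^n),
\end{equation}
where the empty minimum equals $1$. We give $\hat f$ the same degree as $f$. When $v$ is a capacity, $\hat f$ is its Choquet integral, and
lowering the degree amounts to simplifying an aggregation model.

The least squares approximation of $f$ on $\{0,1\}^n$ by functions of degree at most $k$ goes back to Hammer and Holzman \cite{HamHol92}.
Grabisch, Marichal, and Roubens \cite[\S 7]{GraMarRou00} showed that, for every $k$, the coefficients of the solution are
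\begin{equation}\label{eq:GMR}
a(S)+(-1)^{k+|S|}\sum_{\substack{T\supseteq S\\ |T|>k}}\frac{\binom{|T|-|S|-1}{k-|S|}}{2^{|T|-|S|}}\,a(T)\qquad(|S|\leqslant k).
\end{equation}
Marichal and Mathonet \cite[Theorem 9]{MarMat08} then solved the corresponding problem for $\hat f$ in $L^2([0,1]^n)$. Their result is
Theorem~\ref{thm:main} below. To prove it, they compute the inner product of two minima by summing integrals over $n!$ simplices. They next verify
the projection from degree $k+1$ to degree $k$ by evaluating a double alternating sum, and deduce a recurrence in $k$. Finally, they check that
the closed form satisfies this recurrence.

We know of no other proof of that theorem, although neighboring problems have since been studied. Ding and Lax \cite{DinLax} considered linear
approximations of Lov\'asz extensions under beta distributions. Marichal and Mathonet \cite{MarMat11} approximated functions on $[0,1]^n$ by
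multilinear polynomials, for which an orthonormal product basis is available. Tsai, Yeh, and Ravikumar \cite{TsaYehRav23} studied weighted
approximations on $\{0,1\}^n$.

In this paper we obtain the formula directly (see Section 2). After a rescaling, the inner products that enter the normal equations are set
functions of degree at most $k$, and the interpolation rule for such functions solves these equations. There is no recurrence and no candidate
solution to verify, and the only binomial sum we evaluate is a telescoping one. As a by-product (see Section 3), we find that the problem has the
same solution as a weighted problem on $\{0,1\}^n$, and we explain why this solution resembles (\ref{eq:GMR}).

As in \cite{MarMat08}, the letters $r,s,t,u$ stand for the cardinalities of the sets $R,S,T,U$, and $\mn_S$ is the function
$\bx\mapsto\min_{i\in S}x_i$ on $[0,1]^n$, so that $\mn_\varnothing\equiv 1$. Set functions are not assumed to be monotone or to vanish at
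$\varnothing$.

\section{Best approximations of Lov\'asz extensions}

Fix $k\in\{0,\ldots,n\}$ and let $V_k$ be the linear span of the functions $\mn_S$ with $s\leqslant k$. These functions are linearly independent,
since they restrict to distinct multilinear monomials on $\{0,1\}^n$. We equip $V_n$ with the inner product
$$
\langle\hat f,\hat g\rangle:=\int_{[0,1]^n}\hat f(\bx)\,\hat g(\bx)\,d\bx
$$
and the associated norm.

\begin{defn}
The {\em best $k$th approximation}\/ of $\hat f\in V_n$ is the element
$$
A_k(\hat f)=\sum_{\substack{S\subseteq N\\ s\leqslant k}}a_k(S)\,\mn_S
$$
of $V_k$ that lies nearest to $\hat f$.
\end{defn}

Thus $A_k$ is the orthogonal projector onto $V_k$. It is linear, and $A_k(\hat f)$ is the only $\hat g\in V_k$ that satisfies the normal equations
\begin{equation}\label{eq:normal}
\langle\hat f,\mn_U\rangle=\langle\hat g,\mn_U\rangle\qquad(U\subseteq N,\ u\leqslant k).
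\end{equation}

We use two known identities, each proved in a few lines at the end of the paper. The first is \cite[Lemma 6]{MarMat08}, which we derive from a
standard random order argument. The second is a truncated form of inclusion--exclusion. It appears, for instance, as the dimension-reduction
formula of Xu and Rahman \cite{XuRah04}.

\begin{lem}\label{lemma:gram}
For all $S,U\subseteq N$, we have
$$
\langle\mn_S,\mn_U\rangle=\frac{1}{|S\cup U|+2}\,\Big(\frac1{s+1}+\frac1{u+1}\Big).
$$
\end{lem}

\begin{pf*}{Proof.}
This is done in Appendix A.\qed
\end{pf*}

\begin{lem}\label{lemma:interp}
If $v:2^N\to\R$ has degree at most $k$, then, for every $T\subseteq N$ with $t>k$,
$$
v(T)=\sum_{\substack{S\subseteq T\\ s\leqslant k}}(-1)^{k+s}\binom{t-s-1}{k-s}\,v(S).
$$
\end{lem}

\begin{pf*}{Proof.}
This is done in Appendix B.\qed
\end{pf*}

The next proposition connects the two lemmas. It uses the cancellation of a linear denominator against a product of consecutive factors, which
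also occurs in the last step of \cite[Appendix B]{MarMat08}. Here we cancel before summing anything, and we observe that the quotient is a
polynomial in two variables.

\begin{prop}\label{prop:degree}
For every $U\subseteq N$ with $u\leqslant k$, the set function
$$
v_U(S):=\binom{k+s+1}{k+1}\,\langle\mn_S,\mn_U\rangle\qquad(S\subseteq N)
$$
has degree at most $k$.
\end{prop}

\begin{pf*}{Proof.}
Consider the polynomial of degree $k+1$
$$
P(z):=(z+u+2)\prod_{j=2}^{k+1}(z+j),
$$
the product being empty if $k=0$. Since $u\leqslant k$, it vanishes at $-2,\ldots,-u-2$. In particular $P(-d-2)=0$, where $d:=|U\setminus S|$. As
$|S\cup U|=s+d$, Lemma~\ref{lemma:gram} gives
$$
(k+1)!\,(u+1)\,v_U(S)=\frac{P(s)}{s+d+2}=\frac{P(s)-P(-d-2)}{s-(-d-2)}\,.
$$
Now $(P(y)-P(z))/(y-z)$ is a polynomial of total degree $k$ in $y$ and $z$, while $s=\sum_{i\in N}x_i$ and $d=\sum_{i\in U}(1-x_i)$ are affine
functions of $\bx=\BOne_S$. Hence $v_U$ is given by a polynomial of degree at most $k$ in $\bx$. Making this polynomial multilinear by means of
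$x_i^2=x_i$ does not raise its degree.\qed
\end{pf*}

The formula of Marichal and Mathonet can now be read off.

\begin{thm}\label{thm:main}
Let $k\in\{0,\ldots,n\}$ and let $\hat f\in V_n$ be given by (\ref{eq:lovasz}). Then, for every $S\subseteq N$ with $s\leqslant k$,
\begin{equation}\label{eq:main}
a_k(S)=a(S)+(-1)^{k+s}\sum_{\substack{T\supseteq S\\ t>k}}\frac{\binom{k+s+1}{k+1}\binom{t-s-1}{k-s}}{\binom{k+t+1}{k+1}}\,a(T).
\end{equation}
\end{thm}

\begin{pf*}{Proof.}
Let $T\subseteq N$. If $t\leqslant k$, then $A_k(\mn_T)=\mn_T$. If $t>k$, take any $U\subseteq N$ with $u\leqslant k$. By
Proposition~\ref{prop:degree}, we may apply Lemma~\ref{lemma:interp} to $v_U$. After division by $\binom{k+t+1}{k+1}$, it reads
$$
\langle\mn_T,\mn_U\rangle=\Bigg\langle\,\sum_{\substack{S\subseteq T\\ s\leqslant k}}(-1)^{k+s}\,
\frac{\binom{k+s+1}{k+1}\binom{t-s-1}{k-s}}{\binom{k+t+1}{k+1}}\,\mn_S\,,\ \mn_U\Bigg\rangle.
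$$
The sum on the right belongs to $V_k$ and does not depend on $U$, so by (\ref{eq:normal}) it equals $A_k(\mn_T)$. Collecting the coefficient of
$\mn_S$ in $A_k(\hat f)=\sum_{T\subseteq N}a(T)\,A_k(\mn_T)$ yields (\ref{eq:main}).\qed
\end{pf*}

\begin{exmp}
For $k=1$, the set functions of Proposition~\ref{prop:degree} are
$$
v_\varnothing(S)=\frac{s+2}{2}\qquad\mbox{and}\qquad v_{\{i\}}(S)=\frac{s+2+|S\cap\{i\}|}{4}\,.
$$
Being affine in $\BOne_S$, each satisfies $v(T)=\sum_{j\in T}v(\{j\})-(t-1)\,v(\varnothing)$. The factor $\binom{s+2}{2}$ equals $3$ on singletons
and $1$ on the empty set, so that
$$
A_1(\mn_T)(\bx)=\binom{t+2}{2}^{-1}\Big(3\sum_{j\in T}x_j-(t-1)\Big).
$$
\end{exmp}

\section{The induced interaction index}

Setting $k=s$ in (\ref{eq:GMR}) gives the Banzhaf interaction index of $S$ (see \cite{GraMarRou00}). The same choice in (\ref{eq:main}) gives the
index introduced in \cite{MarMat08},
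$$
I_M(v,S):=a_s(S)=\sum_{T\supseteq S}\frac{\binom{2s+1}{s+1}}{\binom{s+t+1}{s+1}}\,a(T).
$$
Although $I_M$ is defined by integration over $[0,1]^n$, it also comes from a problem on the vertices of the cube. To see this, note that the
proof of Theorem~\ref{thm:main} uses no special property of the inner product other than Proposition~\ref{prop:degree}. In what follows we write
$m_S(\bx):=\prod_{i\in S}x_i$ and keep the notation $d=|U\setminus S|$.

\begin{prop}\label{prop:discrete}
Let $f:\{0,1\}^n\to\R$ and $k\in\{0,\ldots,n\}$. The restriction of $A_k(\hat f)$ to $\{0,1\}^n$ is the unique pseudo-Boolean function $g$ of
degree at most $k$ that minimizes
$$
\sum_{R\subseteq N}\binom{n}{r}^{-1}\big[f(\BOne_R)-g(\BOne_R)\big]^2.
$$
\end{prop}

\begin{pf*}{Proof.}
Let $\langle\cdot\,,\cdot\rangle'$ be the inner product of pseudo-Boolean functions in which the vertex $\BOne_R$ has weight
$$
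\frac1{n+1}\binom nr^{-1}=\int_0^1p^r(1-p)^{n-r}\,dp.
$$
Summing over $R\supseteq S\cup U$, we get $\langle m_S,m_U\rangle'=\int_0^1p^{s+d}\,dp=1/(s+d+1)$. The polynomial $W(z):=\binom{k+z+1}{k+1}$ has
degree $k+1$ and vanishes at $-1,\ldots,-k-1$. Hence, for $u\leqslant k$,
$$
\binom{k+s+1}{k+1}\,\langle m_S,m_U\rangle'=\frac{W(s)-W(-d-1)}{s-(-d-1)}\,.
$$
As in Proposition~\ref{prop:degree}, this function of $S$ has degree at most $k$. The proof of Theorem~\ref{thm:main}, with $m_S$ and
$\langle\cdot\,,\cdot\rangle'$ in place of $\mn_S$ and $\langle\cdot\,,\cdot\rangle$, now shows that the orthogonal projection of $f$ onto the
functions of degree at most $k$ has the coefficients (\ref{eq:main}).\qed
\end{pf*}

In the terminology of Tsai et al.~\cite{TsaYehRav23}, the numbers $I_M(v,S)$ are therefore the highest order terms of the Faith-Interaction indices
with weights $\binom nr^{-1}$.

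\begin{rem}
If instead every vertex has weight $2^{-n}$, the inner product of $m_S$ and $m_U$ is $2^{-s-d}$. Multiplied by $2^s$, it becomes the value at
$\bx=\BOne_S$ of $\prod_{i\in U}\frac{1+x_i}{2}$, which has degree $u$. The proof of Theorem~\ref{thm:main}, with $2^s$ in place of
$\binom{k+s+1}{k+1}$, then gives (\ref{eq:GMR}). Thus (\ref{eq:GMR}) and (\ref{eq:main}) are two rescalings of Lemma~\ref{lemma:interp}.
\end{rem}

\section*{Appendix A: Proof of Lemma \ref{lemma:gram}}

Let $X_1,\ldots,X_n,Y,Z$ be independent and uniformly distributed on $[0,1]$. Conditioning on $\bX=(X_1,\ldots,X_n)$ shows that
$$
\langle\mn_S,\mn_U\rangle=\Pr\big(Y<\mn_S(\bX)\ \mbox{and}\ Z<\mn_U(\bX)\big).
$$
On this event, the smallest of the variables $Y$, $Z$, and $X_i$ ($i\in S\cup U$) must be $Y$ or $Z$. The variable $Y$ is the smallest with
probability $1/(|S\cup U|+2)$. Given this, the first inequality holds and the other variables are in uniformly random order, so the second
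inequality holds with probability $1/(u+1)$. The case where $Z$ is the smallest is symmetric, with $1/(s+1)$ in place of $1/(u+1)$. Adding the two
contributions proves the lemma.\qed

\section*{Appendix B: Proof of Lemma \ref{lemma:interp}}

The M\"obius transform of $v$ vanishes on the sets of more than $k$ elements, so (\ref{eq:mobius}) gives
$$
v(T)=\sum_{\substack{R\subseteq T\\ r\leqslant k}}\ \sum_{S\subseteq R}(-1)^{r-s}\,v(S)
=\sum_{\substack{S\subseteq T\\ s\leqslant k}}v(S)\sum_{j=0}^{k-s}(-1)^j\binom{t-s}{j}.
$$
Since $\binom{t-s}{j}=\binom{t-s-1}{j}+\binom{t-s-1}{j-1}$, the inner sum telescopes to $(-1)^{k-s}\binom{t-s-1}{k-s}$.\qed

\end{document}
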